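# Rank-Based Posted Prices for Cap-and-Penalize Online Allocation with Resource Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cap-and-Penalize (CNP) allocation, agents with marginal valuations in $[L,U]$ buy a divisible resource online, and the supplier pays a convex penalty on total usage. [Alaviyar *et al.*, 2025] gave an optimal mechanism for time slots without capacities and left a gap for slots with capacities. We give a posted-price mechanism that prices each slot according to its rank. When agents have only rate limits, its competitive ratio is exactly optimal for every convex regularizer, in the worst case over capacity vectors with a given weighted total. When agents also have total-demand limits, a variant is optimal in the same sense up to an additive $1/(e-1)$. If the soft cap is positive, this additive gap is also at most $1/(2\ln(U/L))$. For linear penalties we give explicit equations for these ratios.

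## 1 Introduction

A supplier who serves requests as they arrive must hold capacity back for better requests. Under a cap-and-tax carbon policy, the supplier also pays a penalty on total usage, so a sale in one time slot makes every other slot more costly. [Alaviyar *et al.*, 2025] formalized this as CNP-regularized online allocation (CNP-ROA). Their main theorem gives an optimal posted-price mechanism when slots have no capacities. With capacities, they give each slot a fixed share of the soft cap and pose the remaining gap as an open problem.

Fixed shares ignore which slots are in demand. We instead attach the marginal costs of the regularizer to *ranks*, and let slots change rank as they fill. This extends the optimal design to the capacitated problem.

| Paper | Slot capacities | Regularizer | Guarantee |
|---|---|---|---|
| [Ma and Simchi-Levi, 2020] | ✓ | None | Optimal |
| [Alaviyar *et al.*, 2025], Theorems 1–2 | ✗ | CNP | Optimal (see Remarks 1–2) |
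| [Alaviyar *et al.*, 2025], Section 4 | ✓ | CNP | Gap left open |
| This paper, rate-limited agents | ✓ | Any convex CNP | Optimal |
| This paper, general agents | ✓ | Any convex CNP | Small additive gap, Eq. (6) |

Table 1: The closest results. With slot capacities, optimality refers to the worst case over capacity vectors.

### 1.1 Main Results, Techniques, and Insights

- **Exact ratio for rate-limited agents.** We identify a constant $\alpha^*$, depending only on the regularizer, $L$, $U$ and the total weighted capacity. Posted prices achieve it for every capacity vector (Theorem 1). As slots become small, no online algorithm does better (Theorem 2). The penalty may be non-smooth, its slope may exceed $L$, and the hard cap may bind.
- **Exact ratio for each number of slots.** Suppose also that weighted capacities are equal, marginal penalties are at most $L$, and the hard cap is slack or a multiple of the slot capacity. Then our bounds match for every number of slots. The uncapacitated problem with such agents and penalties is a special case.
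- **General agents.** A discounted price schedule handles total-demand limits at an additive cost of at most $\min\{\frac1{e-1},\frac1{2(\alpha^*-1)}\}$ (Theorem 3). For nonlinear regularizers we do not determine the exact ratio within this range.

The upper bounds use a potential that measures, at each price, how far utilization exceeds the supply offered at that price. The lower bound turns infeasibility of the price design problem into a hard instance.

### 1.2 Related Work

**Online allocation without regularizers.** [Ma and Simchi-Levi, 2020] found the optimal ratio for many capacitated resources with bounded values. [Lin *et al.*, 2022] showed that it carries over to the concave model of [Sun *et al.*, 2021], and improved it for few resources. Our Theorem 3 reduces to Ma and Simchi-Levi's ratio when there is no penalty. Its exponential discount is taken from their work and [Mehta *et al.*, 2007]. Our hard instances use randomly stopped rising prices, as in one-way trading [El-Yaniv *et al.*, 2001], and a recursion on intervals like that of [Feng *et al.*, 2026].

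**Online allocation with regularizers.** Optimal designs for separable convex costs appear in [Huang and Kim, 2015; Tan *et al.*, 2020; Sang *et al.*, 2026], and we follow their use of convex conjugates. [Azar *et al.*, 2016; Ray *et al.*, 2020] treat non-separable costs without slot capacities. Our potential is related to the water levels of [Hathcock *et al.*, 2024] and the averaged potential of [Patton, 2025], both developed for monotone objectives. Splitting the CNP regularizer into local pieces was proposed by [Alaviyar *et al.*, 2025].

## 2 Problem Statement

Write $a_+=\max\{a,0\}$ and $a\vee b=\max\{a,b\}$. For a vector $y$, write $y(A)=\sum_{t\in A}y_t$ and $|y|=y([T])$.

### 2.1 CNP-ROA with Resource Constraints: The Model

**Supply.** Slot $t\in[T]$ has weight $w_t>0$ and capacity $c_t>0$. We measure allocations in weighted units, so slot $t$ holds $k_t=w_tc_t$ units. Let $W=\sum_tk_t$. Total usage $Y$ costs $R(Y)$, which is $0$ up to $C_{\rm soft}\ge0$, equals $f(Y-C_{\rm soft})$ up to $C_{\rm hard}$, and is infinite beyond.

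**Agents.** Agent $n$ has a window $\mathcal T_n\subseteq[T]$, a feasible set $\mathcal X_n\subseteq\mathbb R_+^{\mathcal T_n}$ and a valuation $v_n$. On arrival it irrevocably receives $x_n\in\mathcal X_n$. The utilization $y=\sum_nx_n$ must satisfy $y_t\le k_t$, and welfare is $\sum_nv_n(x_n)-R(|y|)$.

In the original model, windows are intervals, agents arrive in order of left endpoints, and
$$\mathcal X_n=\Big\{x:\ \sum_t x^t/w_t\le D_n,\quad 0\le x^t/w_t\le d_n\Big\}.$$
Our lower bounds use only such instances. Our upper bounds allow any windows and any order. An agent is **rate-limited** if $\mathcal X_n$ is a box, as when $D_n\ge|\mathcal T_n|d_n$ or $|\mathcal T_n|=1$.

### 2.2 Competitive Ratios

The supplier knows $R$, the weights, the capacities, $L$ and $U$. An algorithm is $\alpha$-competitive, for $\alpha\ge1$, if $\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]$ on every instance.

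### 2.3 Assumptions

**Assumption 1** (VALUATIONS). *Each $\mathcal X_n$ is nonempty, compact, convex and downward closed. Each $v_n$ is concave and differentiable, with $v_n(0)=0$ and partial derivatives in $[L,U]$ on $\mathcal T_n$, where $0<L<U$.*

**Assumption 2** (COST). *$f$ is convex, continuous and non-decreasing, with $f(0)=0$.*

**Assumption 3** (ARRIVALS). *Agents cannot manipulate their windows or arrival order.*

Let $\Delta=U/L$. Let $r(u)$ be the right derivative of $R$, with $r(u)=\infty$ for $u\ge C_{\rm hard}$. Define
$$R_m^*(\lambda)=\max_{0\le Y\le m}\{\lambda Y-R(Y)\}=\int_0^m(\lambda-r(u))_+\,du,\qquad R^*=R^*_W .$$

## 3 Optimal Online Mechanism for Rate-Limited Agents

### 3.1 PPM-ψ: How It Works

Imagine the slots laid along $[0,W)$ from most to least expensive, and call a position $u$ a *rank*. A **schedule** gives the fraction $\psi_u(q)\in[0,1]$ of capacity that rank $u$ offers at prices up to $q\in[0,U]$. It is non-increasing in $u$, non-decreasing and right-continuous in $q$, and satisfies $\psi_u(0)=0$. We also view $\psi_u$ as a measure. Set
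$$Q(m,q)=\int_0^m\psi_u(q)\,du,\quad E_q(y)=\max_{A\subseteq[T]}\{y(A)-Q(k(A),q)\},\quad P(y)=\int_0^UE_q(y)\,dq. \tag{1}$$
Since $Q(\cdot,q)$ is concave, the maximum is attained at a set of slots with the largest ratios $y_t/k_t$.

**Algorithm 1** (PPM-$\psi$). Start with $y^{(0)}=0$. For each agent $n$:

1. Offer every bundle $x$ with $E_U(y^{(n-1)}+x)=0$ at the price $P(y^{(n-1)}+x)-P(y^{(n-1)})$.
2. The agent buys an offered $\hat x_n\in\mathcal X_n$ of maximum utility, breaking ties toward larger $|\hat x_n|$.
3. Set $y^{(n)}=y^{(n-1)}+\hat x_n$.

The menu depends only on earlier purchases, so the mechanism is incentive compatible.

### 3.2 Optimal Design of ψ

A *cost profile* is a non-decreasing function $\rho:[0,W)\to[0,\infty]$. One example is $r$. For another, cut $[0,W)$ into consecutive blocks of lengths $k_1,\dots,k_T$, and let $\bar r$ be the average of $r$ on each block.

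Call a schedule *standard* if it vanishes for $q<L$. For such a schedule, $\alpha\ge1$ and $\lambda\in[0,U]$, define
$$
\begin{aligned}
G_u(p|\lambda)&=\alpha\int_{[0,p]}(q-\lambda)\,d\psi_u(q)-(p-\rho(u))_+,\\
\gamma_u(\lambda)&=\min\Big\{-(\lambda-\rho(u))_+,\ \inf_{p\in[L,U]}G_u(p|\lambda)\Big\},\\
Z(\lambda)&=\alpha R^*(\lambda)+\int_0^W\gamma_u(\lambda)\,du .
\end{aligned}\tag{2}
$$
Here $\lambda$ stands for the mechanism's final marginal cost. The quantity $-\gamma_u$ bounds the deficit of rank $u$ against the offline optimum, and $\alpha R^*(\lambda)$ is the budget that covers all deficits.

A standard schedule is **$\alpha$-feasible for $\rho$** if $Z(\lambda)\ge0$ for all $\lambda\in[0,U]$. Let $\alpha(\rho)$ be the infimum of the $\alpha\ge1$ for which one exists, and put
$$\alpha^*=\alpha(r).$$

**Lemma 1.** *An $\alpha$-feasible schedule exists exactly when $\alpha\ge\alpha(\rho)$, and it can be chosen to vanish at ranks with $\rho(u)\ge U$. If $\rho^j\to\rho$ almost everywhere, then $\alpha(\rho)\le\liminf_j\alpha(\rho^j)$. If $r(0)<L$, in particular if $C_{\rm soft}>0$, then $\alpha^*<\infty$.*

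We always choose schedules that vanish in this way. The upper bounds below apply whenever the stated ratio is finite.

**Theorem 1** (RATE-LIMITED AGENTS: CONVEX). *Under Assumptions 1–3, suppose all agents are rate-limited.*

*(i) For any capacities, PPM-$\psi$ is $\alpha^*$-competitive when $\psi$ is $\alpha^*$-feasible for $r$.*

*(ii) Suppose $k_1=\dots=k_T$, and each block has either $r\le L$ throughout or $r=\infty$ throughout. Then PPM-$\psi$ is $\alpha(\bar r)$-competitive when $\psi$ is $\alpha(\bar r)$-feasible for $\bar r$.*

**Theorem 2** (LOWER BOUND). *For any capacities, no online algorithm, even a randomized one, has ratio below $\alpha(\bar r)$ on rate-limited agents with linear valuations. For fixed $W$, $\alpha(\bar r)\to\alpha^*$ as $\max_tk_t\to0$.*

Thus Theorem 1(i) is optimal in the worst case over capacity vectors of total $W$. Theorem 1(ii) is optimal for each capacity vector it covers.

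**Remark 1** (CONNECTION TO EXISTING RESULTS). Taking $k_t=C_{\rm hard}<\infty$ for all $t$ makes the slot constraints redundant. Suppose $r\le L$ below the hard cap, as Eq. (6b) of [Alaviyar *et al.*, 2025] presumes. Then Theorem 1(ii) applies, and $E_q(y)=(|y|-Q(C_{\rm hard},q))_+$. The mechanism becomes their PPM-$\Phi$, with $\Phi$ the inverse of $Q(C_{\rm hard},\cdot)$. This recovers its optimality for rate-limited agents.

### 3.3 Case Study: Linear Cost ($f(y)=\sigma y$)

For $s\in[0,U)$, put $\theta_s=(1-s/L)_+$ and $\bar M(s)=\theta_s+\ln\frac U{s\vee L}$. Let $0<\sigma<U$. For $s\in\{0,\sigma\}$, define
$$b_s(h)=(s\vee L)e^{h-\theta_s},\qquad N_s(h)=h+\ln\frac{U-\sigma}{b_s(h)-\sigma}$$
on those $h\in[\theta_s,\bar M(s)]$ with $b_s(h)>\sigma$. If $\sigma<L$, extend $N_\sigma$ to $[0,\theta_\sigma]$ by
$$N_\sigma(h)=1-\frac{\sigma h}{L-\sigma}+\ln\frac{U-\sigma}{L-\sigma}.$$

**Proposition 1** (LINEAR). *Let $C=\min\{W,C_{\rm hard}\}$, $0<C_{\rm soft}<C$ and $0<\sigma<U$. Then $\alpha^*$ is given by the unique solution $(\alpha,h_0,h_\sigma)$ of*
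$$\alpha=N_0(h_0)=N_\sigma(h_\sigma),\qquad C_{\rm soft}(\alpha-h_0)=(C-C_{\rm soft})h_\sigma. \tag{3}$$

Appendix D gives the optimal schedule explicitly.

## 4 Extensions to General Agents

### 4.1 Core Idea: Discounting the Flat Phase

**Remark 2.** A flat initial price $L$ can fail when demand limits bind. Take $w=(\varepsilon,1)$, large caps, and one agent with $D_1=d_1=1$ and marginal values $U$ and $L$ per weighted unit. At price $L$ it spends its whole demand on slot 1. Welfare is $\varepsilon U$, while $\mathrm{OPT}\ge L$. So Theorem 1 of [Alaviyar *et al.*, 2025] also needs a restriction on agents or weights.

We therefore sell the first units below $L$. For $a\ge1$, let $\Gamma(a)$ be the root $\alpha>1$ of
$$\alpha-\alpha\ln\frac{\alpha}{\alpha-1}=a-1. \tag{4}$$
The left side increases from $-\infty$ to $\infty$, so the root is unique. Moreover $\Gamma(a)>a$ and $\Gamma(1)=e/(e-1)$.

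### 4.2 Design of the Discounted Schedule

Let $a=\alpha^*$ and $\alpha=\Gamma(a)$, and let $\psi$ be $a$-feasible for $r$. If $r(u)\ge L$, set $\hat\psi_u=\frac a\alpha\psi_u$. Otherwise put $B_u=(\alpha-a+\min\{a\psi_u(L),1\})/\alpha$ and
$$
\hat\psi_u(q)=\begin{cases}\ln\Big(1+(e^{B_u}-1)\dfrac{(q-r(u))_+}{L-r(u)}\Big)&q<L,\\[2mm] 1-\frac a\alpha+\frac a\alpha\psi_u(q)&q\ge L.\end{cases}\tag{5}
$$

**Theorem 3** (GENERAL AGENTS: CONVEX). *Under Assumptions 1–3, PPM-$\hat\psi$ is $\Gamma(\alpha^*)$-competitive for any capacities. Its distance from the worst-case lower bound $\alpha^*$ satisfies*
$$\Gamma(\alpha^*)-\alpha^*\le\min\Big\{\frac1{e-1},\ \frac1{2(\alpha^*-1)}\Big\}. \tag{6}$$

**Proposition 2** (LOWER BOUND). *Let $C_{\rm soft}>0$. Then $\alpha^*\ge1+\ln\Delta$. For general agents, unit weights and $T$ equal slots, the optimal ratio is at least $\Gamma(1+\ln\Delta)-o(1)$ as $T\to\infty$ with $W$ fixed. If $f=0$, then $\alpha^*=1+\ln\Delta$, so Theorem 3 is worst-case optimal for every hard cap.*

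| $\sigma$ | $C_{\rm soft}/W$ | $\alpha^*$ | Lower bound, general agents | Theorem 3 | [Alaviyar *et al.*, 2025], Prop. 2 |
|---|---|---|---|---|---|
| 0.5 | 0.05 | 3.81 | 3.81 | 3.96 | 5.61 |
| 0.5 | 0.5 | 3.34 | 3.48 | 3.52 | 3.91 |
| 2 | 0.5 | 3.34 | 3.48 | 3.51 | 4.61 |

Table 2: Rounded worst-case ratios for $L=1$, $U=10$, unit weights and $W=C_{\rm hard}$.

## 5 Conclusion and Future Work

Pricing by rank closes the worst-case gap for capacitated CNP-ROA with rate-limited agents, and reduces it to (6) for general agents. Two questions remain: the exact ratio for general agents under a nonlinear regularizer, and the exact ratio for a fixed capacity vector outside Theorem 1(ii).

## Appendix A: Proof of Lemma 1

If $\psi$ is $\alpha$-feasible and $\alpha'>\alpha$, then $\frac\alpha{\alpha'}\psi$ is $\alpha'$-feasible. Setting $\psi_u=0$ where $\rho(u)\ge U$ preserves monotonicity and gives $\gamma_u$ its largest possible value, $0$.

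Standard schedules are bounded and monotone in each variable. By Helly's selection theorem they form a compact convex subset of $L^1$. Suppose $\alpha_j\to\alpha$, and $\psi^j\to\psi$ and $\rho^j\to\rho$ almost everywhere. Integration by parts gives
$$\int_{[0,p]}(q-\lambda)\,d\psi_u=(p-\lambda)\psi_u(p)-\int_0^p\psi_u(q)\,dq .$$
So for almost every $u$, $G^j_u(p|\lambda)\to G_u(p|\lambda)$ on a dense set of $p$. That set determines the infimum, because $G_u$ is right-continuous and cannot jump down at $U$. Fatou's lemma now gives
$$\limsup_jZ^j(\lambda)\le Z(\lambda). \tag{7}$$
With compactness, this proves attainment and the $\liminf$ claim.

Finally, let $r(0)<\lambda_1<L$ and $\theta=U/(L-\lambda_1)$. Take $\psi_u=\theta/\alpha$ on $[L,U]$. For $\lambda\le\lambda_1$ we have $G_u\ge0$, so $Z(\lambda)=(\alpha-1)R^*(\lambda)$. For $\lambda>\lambda_1$ we have $Z(\lambda)\ge\alpha R^*(\lambda_1)-(\theta+1)UW$. Both are non-negative for large $\alpha$. ∎

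## Appendix B: Proofs of Theorems 1 and 3

### B.1 Prices and Utilities

Fix any schedule. The set function $\phi(A)=y(A)-Q(k(A),q)$ is supermodular, so its maximizers are closed under union and intersection. Let $A_q(y)$ be the largest one.

This set grows with $y$ and shrinks with $q$, by the argument of [Topkis, 1978]. Indeed, let $\phi'$ correspond to $y'\ge y$ and $q'\le q$, so that $\phi'-\phi$ is monotone under inclusion. For maximizers $A$ of $\phi$ and $A'$ of $\phi'$,
$$\phi'(A\cup A')-\phi'(A')\ge \phi(A\cup A')-\phi(A')\ge \phi(A)-\phi(A\cap A')\ge0 .$$

Let $p_t(y)$ be the length of the interval $\{q\in[0,U]:t\in A_q(y)\}$. It is non-decreasing in $y$. In a direction $d\ge0$, the right derivative of $E_q$ is $d(A_q(y))$. Hence the convex function $P$ has right derivative $\sum_tp_t(y)d_t$. Likewise,
$$P_L(y)=L|y|+\int_L^UE_q(y)\,dq$$
has right derivative $\sum_t(L\vee p_t(y))d_t$.

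**Lemma 2.** *Let $\omega_n\ge0$ be the utility of agent $n$. Then:*

*(a) $v_n(x)-\sum_tp_t(y^{(n)})x^t\le\omega_n$ for all $x\in\mathcal X_n$;*

*(b) $v_n(\hat x_n)\ge P_L(y^{(n)})-P_L(y^{(n-1)})$.*

*Proof.* Write $y=y^{(n-1)}$, so $E_U(y)=0$. We first show that $\hat x_n$ maximizes $v_n(x)-P(y+x)$ over all of $\mathcal X_n$.

Take a maximizer $x$ with least $|x|$, and suppose $E_U(y+x)>0$. The smallest maximizing set $A$ for $E_U(y+x)$ has $x(A)>0$, so pick $t\in A$ with $x^t>0$. After a small decrease of $x^t$, slot $t$ still lies in every maximizing set, so $p_t=U$ throughout the decrease. The agent saves $U$ per unit and loses at most $U$, contradicting minimality. Thus $x$ is on the menu, and $\hat x_n$ is also an unconstrained maximizer.

(a) By convexity of $P$, the bundle $(1-\varepsilon)\hat x_n+\varepsilon x$ costs at most
$$(1-\varepsilon)\Big[P\Big(y^{(n)}+\tfrac{\varepsilon}{1-\varepsilon}x\Big)-P(y)\Big]=(1-\varepsilon)[P(y^{(n)})-P(y)]+\varepsilon\sum_tp_t(y^{(n)})x^t+o(\varepsilon).$$
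Its utility is at most $\omega_n$. Use concavity of $v_n$ and let $\varepsilon\downarrow0$.

(b) Fix $s\in[0,1)$ and $t$ with $\hat x_n^t>0$. A small decrease of $\hat x_n^t$ saves at least $p_t(y+s\hat x_n)$ per unit. Hence $\partial_tv_n(\hat x_n)\ge L\vee p_t(y+s\hat x_n)$, and
$$v_n(\hat x_n)\ge\nabla v_n(\hat x_n)\cdot\hat x_n\ge\sum_t\big(L\vee p_t(y+s\hat x_n)\big)\hat x_n^t.$$
Integrate over $s$. ∎

### B.2 The Distribution of Sales

Let $y$ be the final utilization, $Y=|y|$ and $\Omega=\sum_n\omega_n$. Since $E_U(y)=0$, we have $y_t\le Q(k_t,U)\le k_t$ and $Y\le Q(W,U)$. The schedules in Theorems 1 and 3 vanish wherever $r\ge U$. So $r<U$ on $[0,Y)$, and the hard cap is respected.

Lay the slots along $[0,W)$ in decreasing order of $p_t(y)$, and let $p(u)$ be the price at position $u$. Let $y^*$ be the offline utilization. Lemma 2(a) and monotonicity of prices give
$$\mathrm{OPT}\le\Omega+\sum_tp_t(y)y^*_t-R(|y^*|)\le\Omega+\int_0^{|y^*|}(p(u)-r(u))_+\,du. \tag{8}$$
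Payments telescope, so $\mathrm{ALG}=\Omega+P(y)-R(Y)$.

Define $F(q)=Y-E_q(y)$. It is non-decreasing and right-continuous, with $F(0)=0$ and $F(U)=Y$. Integration by parts gives $P(y)=\int q\,dF$ and $P_L(y)=\int(q\vee L)\,dF$. We claim that
$$F\le Q(W,\cdot),\qquad dF\ge\int_0^W\psi_u\big|_{[0,p(u))}\,du. \tag{9}$$
For the first inequality take $A=[T]$ in (1). For the second, let $q<q'$ and use $A_{q'}(y)$ as a candidate in $E_q(y)$:
$$F(q')-F(q)\ge\int_0^{k(A_{q'}(y))}\psi_u((q,q'])\,du\ge\int_{\{u:\,p(u)>q'\}}\psi_u((q,q'])\,du .$$
Sum over a partition of any interval and let the mesh tend to zero.

**Lemma 3.** *Let $\tilde F\le Q(W,\cdot)$ be the distribution function of a measure with $d\tilde F\ge\int\psi_u|_{J_u}du$, where each $J_u$ is an initial interval of $[0,U]$. Let $g$ be continuous and increasing with $g(U)\ge0$, and let $q_0=\min\{q\in[0,U]:g(q)\ge0\}$. Then*
$$\int g\,d\tilde F\ge\int_0^W\int_{J_u\cup[0,q_0]}g\,d\psi_u\,du .$$

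*Proof.* Apply the lower bound on $d\tilde F$ to $g_+$. Apply the upper bound on $\tilde F$ to the non-increasing function $(-g)_+$. Subtract. ∎

### B.3 Proof of Theorem 1

The schedule is standard, so $p(u)\ge L$. Let $A=A_L(y)$, $m=k(A)$ and $z=Y-y(A)$. Then $p(u)=L$ for $u\ge m$, and $F(L)=Q(m,L)+z$.

If $t\notin A$, then $t$ lies in no maximizing set for $E_L(y^{(n)})$. A small extra purchase of slot $t$ by agent $n$ would leave every $E_q$ with $q\ge L$ unchanged. It would therefore be on the menu, at unit price $L$. By the tie-breaking rule, every agent took its full rate limit in slot $t$. Hence $y_t^*\le y_t$, and $|y^*|\le m+z$.

Now let $\tilde F\le Q(W,\cdot)$ have the same increments as $F$ on $(L,U]$, and suppose $Q(m',L)\le\tilde F(L)\le F(L)$. Apply Lemma 3 with $g(q)=\alpha(q-\lambda)$, taking $J_u=[0,L]\cup[0,p(u))$ for $u<m'$ and $J_u=\emptyset$ otherwise.

- For $u<m'$, the set $J_u\cup[0,\lambda]$ is either $[0,L\vee\lambda]$ with $L\vee\lambda\ge p(u)$, or $[0,p(u))$ with $p(u)>L$. By (2), with a left limit in the second case, the inner integral is at least $\gamma_u(\lambda)+(p(u)-\rho(u))_+$.
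- For $u\ge m'$, the inner integral is $0$ if $\lambda<L$, and at least $G_u(\lambda|\lambda)$ otherwise. Both are at least $\gamma_u(\lambda)$.

Let $\lambda\le U$ be the left derivative of $R$ at $\tilde F(U)$, or $0$ if $\tilde F(U)=0$. Then $R^*(\lambda)-\lambda\tilde F(U)=-R(\tilde F(U))$, and $Z(\lambda)\ge0$ yields
$$\alpha\Big[\int q\,d\tilde F-R(\tilde F(U))\Big]\ge\int_0^{m'}(p(u)-\rho(u))_+\,du. \tag{10}$$

*(i)* Take $\tilde F=F$. By (9), some $m'\in[m,W]$ has $Q(m',L)=F(L)$. Since $\psi\le1$, we get $m'\ge m+z\ge|y^*|$. So (8) and (10) give $\alpha(\mathrm{ALG}-\Omega)\ge\mathrm{OPT}-\Omega$, which suffices because $\Omega\ge0$.

*(ii)* Obtain $\tilde F$ by removing mass $z$ from the atom at $L$, and take $m'=m$. Equal capacities make $p$ constant on blocks and $m$ a block boundary. By the hypothesis on $r$, the right side of (10) equals $\int_0^m(p-r)_+$. The removed sales add
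$$\int_{Y-z}^{Y}(L-r)\,du\ge\int_m^{m+z}(L-r)_+\,du$$
to ALG, where we used $Y-z\le m$ and $r\le L$ on $[0,Y)$. This covers the rest of (8). ∎

### B.4 Proof of Theorem 3

Since $B_u$ is non-increasing, $r$ is non-decreasing and $B_u\le\hat\psi_u(L)$, the function $\hat\psi$ is a schedule. Apply B.1 and B.2 to it. Below, $G_u$ and $\gamma_u$ refer to $(\psi,a)$.

Choose $\lambda\le U$ with $R(Y)=\lambda Y-R^*(\lambda)$, and let $g(q)=\alpha(q\vee L-\lambda)-(L-q)_+$. The total value $\Omega+P(y)$ is at least $P_L(y)$ by Lemma 2(b). So (8) gives
$$
\begin{aligned}
\alpha\,\mathrm{ALG}-\mathrm{OPT}&\ge(\alpha-1)P_L(y)+P(y)-\alpha R(Y)-\int_0^W(p-r)_+\\
&=\int g\,dF+\alpha R^*(\lambda)-\int_0^W(p-r)_+ .
\end{aligned}
$$
Put $H_u(p)=\int_{[0,p]}g\,d\hat\psi_u-(p-r(u))_+$. By (9) and Lemma 3, the last line is at least $\alpha R^*(\lambda)+\int_0^W\inf_{p\in[0,U]}H_u(p)\,du$. It suffices to prove
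$$H_u(p)\ge\gamma_u(\lambda)-(\alpha-a)(\lambda-r(u))_+, \tag{11}$$
because the right side integrates to at least $-\alpha R^*(\lambda)$.

If $r(u)\ge L$, then $H_u(p)$ is $0$ or $G_u(p|\lambda)$, and (11) holds. Otherwise write $s=r(u)$, $B=B_u$ and $\kappa=B/(1-e^{-B})$. By (4), $B\le\ln\frac\alpha{\alpha-1}$, so $\kappa\le1+\alpha-a$. For $p<L$, direct integration of (5) gives
$$(p-s)_++\int_{[0,p]}(L-q)\,d\hat\psi_u=\frac{(L-s)\hat\psi_u(p)}{1-e^{-B}} .$$
Thus $H_u(p)$ lies between $0$ and
$$\alpha B(L-\lambda)-\kappa(L-s)\ \ge\ \big[\min\{a\psi_u(L),1\}(L-\lambda)-(L-s)\big]+(\alpha-a)(s-\lambda).$$
The bracket equals $G_u(L|\lambda)$ or $s-\lambda$, and both are at least $\gamma_u(\lambda)$. For $p\ge L$,
$$H_u(p)=G_u(p|\lambda)+(\alpha-a)(L-\lambda)-(\kappa-1)(L-s)\ge G_u(p|\lambda)+(\alpha-a)(s-\lambda).$$
This proves (11).

Finally, (4) gives $\alpha-a=\sum_{j\ge1}\alpha^{-j}/(j+1)$. The sum is at most $\frac1{2(\alpha-1)}$. It decreases in $\alpha$ and equals $\frac1{e-1}$ at $\alpha=\Gamma(1)$. This proves (6). ∎

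## Appendix C: Proof of Theorem 2

Let $\rho_t$ be the value of $\bar r$ on block $t$.

### C.1 A Family of Hard Instances

Let $\lambda:\mathbb R\to[0,U]$ be continuous, non-decreasing and zero on $(-\infty,0]$. Let $\eta_1\ge\dots\ge\eta_J>0$ with $J\le T$. Define
$$\Lambda(\tau)=e^\tau\int_\tau^\infty e^{-s}\lambda(s)\,ds,\qquad \pi_t(\tau)=\min\{U,\ \Lambda(\tau)+\eta_te^\tau\}.$$
Call slot $t$ *open* at stage $\tau$ if $t\le J$ and $\pi_t(\tau)\ge L$. The open slots form a growing prefix. Let $m(\tau)$ be its capacity.

**Lemma 4.** *If an $\alpha$-competitive algorithm exists, then*
$$\int_{\mathbb R} e^{-\tau}\sum_{t\text{ open}}k_t(\pi_t(\tau)-\rho_t)_+\,d\tau\le\alpha\sum_{t\le J}k_t\eta_t+\alpha\int_{\mathbb R}e^{-\tau}R^*_{m(\tau)}(\lambda(\tau))\,d\tau. \tag{12}$$

*Proof.* Create an agent for each stage $\tau_i=i\varepsilon\le1/\varepsilon$, $i\in\mathbb Z$, at which some slot is open. Its window is the open prefix, its value per unit of slot $t$ is $\pi_t(\tau_i)$, and its limits allow it to take all capacity. These finitely many agents all arrive at time 1, in order of $i$. Let $I_\tau$ consist of those with $\tau_i\le\tau$.

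The expected allocation $x_i^t$ is the same in every $I_\tau$ containing agent $i$, and $\sum_ix_i^t\le k_t$. Usage in $I_\tau$ is at most $m(\tau)$, so
$$\mathbb E[\mathrm{ALG}(I_\tau)]\le R^*_{m(\tau)}(\lambda(\tau))+\sum_{\tau_i\le\tau}\sum_t(\pi_t(\tau_i)-\lambda(\tau))x_i^t .$$
Integrate against $e^{-\tau}d\tau$. The coefficient of $x_i^t$ becomes $e^{-\tau_i}(\pi_t(\tau_i)-\Lambda(\tau_i))\le\eta_t$.

Offline, give the last agent every slot in its window whose value exceeds $\rho_t$. These slots form a prefix, which costs $\sum k_t\rho_t$. Let $\varepsilon\downarrow0$ and apply Fatou's lemma. ∎

If $\rho_1<U$, then taking $\lambda\equiv0$ and $J=1$ in (12) gives
$$\alpha\ge\int_L^\infty\frac{(\min\{q,U\}-\rho_1)_+}{q^2}\,dq=\bar M(\rho_1). \tag{13}$$

### C.2 From Infeasibility to a Hard Instance

Suppose an algorithm is $\alpha$-competitive with $1\le\alpha<\alpha(\bar r)$. Let $J$ count the slots with $\rho_t<U$. Then $J\ge1$, since otherwise $\psi=0$ would be feasible.

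**Step 1: choosing $\lambda(\cdot)$.** Each $Z(\lambda)$ is concave in $\psi$, and upper semicontinuous by (7). By compactness, finitely many constraints $Z(\lambda)\ge0$ are already inconsistent.

The minimax theorem [Sion, 1958] exchanges maximum and minimum over compact convex sets for a function that is concave and upper semicontinuous in the maximizing variable, and linear and continuous in the other. It gives a distribution $\mu$ on these finitely many values with $\max_\psi\int Z\,d\mu<0$.

Write $\mu$ as the law of a non-decreasing function $\lambda(\tau)$ under $e^{-\tau}d\tau$ on $[0,\infty)$. Since $Z$ is Lipschitz in $\lambda$ uniformly over schedules, we may perturb this function to be continuous, with $\lambda(0)=0$, $\lambda<U$ and $\lambda(\infty)=U$. Extend it by zero to $\tau<0$. As $Z(0)\le0$,
$$\int_{\mathbb R}e^{-\tau}Z(\lambda(\tau))\,d\tau<0\quad\text{for every standard schedule.} \tag{14}$$

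**Step 2: a schedule.** For $\eta>0$, the path $q(\tau)=\Lambda(\tau)+\eta e^\tau$ satisfies $q'=q-\lambda>0$ and runs from $0$ to $\infty$. Let $\lambda_\eta(q)$ be the value of $\lambda$ when the path reaches $q$. It is continuous, non-decreasing in $q$ and non-increasing in $\eta$.

For $s<U$, consider the measure with
$$\text{an atom }\ \theta=\min\Big\{1,\frac{(L-s)_+}{L-\lambda_\eta(L)}\Big\}\ \text{at }L,\qquad\text{and density }\ \frac1{q-\lambda_\eta(q)}\ \text{on }(s\vee L,U].$$
Its mass $M(\eta,s)$ is continuous in $\eta$ and non-increasing in both arguments. It equals $\bar M(s)$ for $\eta\ge U$.

The density integrates to the time the path spends between $s\vee L$ and $U$. This time diverges as $\eta\downarrow0$, because $\Lambda<U$ and $\Lambda(\infty)=U$.

By (13), each $t\le J$ therefore has a least $\eta_t>0$ with $M(\eta_t,\rho_t)=\alpha$, and $\eta_1\ge\dots\ge\eta_J$. On block $t\le J$, let $\alpha\psi_t$ be the corresponding measure. On later blocks set $\psi_t=0$.

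This is a schedule. For $q<\rho_{t+1}\vee L$ we have $\psi_{t+1}(q)=0$. For larger $q$, both $\psi_t$ and $\psi_{t+1}$ have total mass one, and $\psi_{t+1}$ has the larger density above $q$.

**Step 3: evaluating $\gamma$.** Fix $\tau$ and $t\le J$, and write $\lambda=\lambda(\tau)$, $s=\rho_t$ and $\eta=\eta_t$. Then
$$G_t(L|\lambda)=\theta(L-\lambda)-(L-s)_+,\qquad \partial_pG_t(p|\lambda)=\mathbf 1\{p>s\}\frac{\lambda_\eta(p)-\lambda}{p-\lambda_\eta(p)} .$$
So $G_t$ is minimized at $p=L\vee\pi_t(\tau)$.

- If $t$ is not open, then $\lambda\le\lambda_\eta(L)$. Now $G_t(L|\lambda)$ equals $s-\lambda$ when $\theta=1$, and is non-negative otherwise. Hence $\gamma_t(\lambda)=-(\lambda-\rho_t)_+$. This formula also holds for $t>J$.
- If $t$ is open, then $\lambda\ge\lambda_\eta(L)$, so $G_t(L|\lambda)\le0$. Also $G_t(L\vee\lambda|\lambda)\le s-\lambda$: use $\theta\le1$ if $\lambda\le L$, and the sign of the integrand otherwise. Hence $\gamma_t(\lambda)=G_t(\pi_t(\tau)|\lambda)$.

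**Step 4: the contradiction.** If path $t$ reaches $q$ at stage $\tau_q$, then
$$\int_{\tau_q}^\infty e^{-\tau}(q-\lambda(\tau))\,d\tau=e^{-\tau_q}(q-\Lambda(\tau_q))=\eta_t .$$
Each $\psi_t$ with $t\le J$ has mass one. By Fubini's theorem and Step 3, the integral in (14) equals
$$\alpha\sum_{t\le J}k_t\eta_t+\int e^{-\tau}\Big[\alpha R^*(\lambda)-\sum_{t\text{ open}}k_t(\pi_t-\rho_t)_+-\sum_{t\text{ not open}}k_t(\lambda-\rho_t)_+\Big]d\tau .$$
By Jensen's inequality on each block, the last sum is at most $R^*(\lambda)-R^*_{m(\tau)}(\lambda)$, hence at most $\alpha$ times this difference. So (12) makes the expression non-negative, contradicting (14).

Finally, $\bar r\to r$ almost everywhere as $\max_tk_t\to0$, so $\liminf\alpha(\bar r)\ge\alpha^*$ by Lemma 1. The lower bound just proved and Theorem 1(i) give $\alpha(\bar r)\le\alpha^*$. ∎

## Appendix D: Proof of Proposition 1

Both $N_0$ and $N_\sigma$ are continuous and strictly decreasing. They start from $\bar N=1+\ln\frac{U-\sigma}{L-\sigma}$ if $\sigma<L$, and from $\bar N=\infty$ otherwise. They end at $1+\ln\Delta$ and $\bar M(\sigma)<1+\ln\Delta$, respectively.

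So for $\alpha\in[1+\ln\Delta,\bar N)$, the equations $\alpha=N_s(h_s)$ define continuous decreasing functions $h_s(\alpha)$. The function
$$D(\alpha)=C_{\rm soft}(\alpha-h_0)-(C-C_{\rm soft})h_\sigma$$
is strictly increasing, negative at the left end and positive near $\bar N$. It has a unique root.

**Feasibility at the root.** Let $\varphi_s$ have an atom $\theta_s$ at $L$, density $1/q$ on $(s\vee L,b_s)$, and density $1/(q-\sigma)$ on $(b_s,U]$, where $b_s=b_s(h_s)$. On the extended branch, take $b_\sigma=L$ and the atom $1-\sigma h_\sigma/(L-\sigma)$. Each measure has mass $\alpha$.

Set $\alpha\psi_u=\varphi_{r(u)}$ for $u<C$, and $\psi_u=0$ otherwise. At equal breakpoints $\varphi_\sigma$ would have less mass than $\varphi_0$, and mass decreases in the breakpoint. So $b_\sigma\le b_0$, and comparing tails shows that $\psi$ is a schedule. For $s=r(u)$, integration gives
$$G_u(p|0)\ge0\ \text{ with equality for }p<b_s,\qquad G_u(p|\sigma)\ge-\sigma h_s\ \text{ with equality for }p\ge b_s. \tag{15}$$
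Since $h_0\ge1$, we get $Z(0)=0$ and $Z(\sigma)=\sigma D(\alpha)$.

On $[0,\sigma]$, $Z$ is concave because $R^*$ is linear there. Above $\sigma$ it is non-decreasing: $\alpha R^*$ has slope $\alpha C$, and each $\gamma_u$ with $u<C$ falls at rate at most $\alpha$. So $\psi$ is feasible when $D(\alpha)=0$.

**Infeasibility below the root.** For any measure $\varphi$ on $[L,U]$, put $V_\lambda(p)=\int_{[0,p]}(q-\lambda)\,d\varphi$. For $b=b_s$, integration by parts gives
$$\varphi([L,U])=\frac b{b-\sigma}\int_L^b\frac{V_0(q)}{q^2}\,dq+\int_b^U\frac{V_\sigma(q)}{(q-\sigma)^2}\,dq+\frac{V_\sigma(U)}{U-\sigma}.$$
All coefficients are positive. By the equalities in (15), a rank with $\gamma_u(0)=0$ and $\gamma_u(\sigma)>-\sigma h_s$ would need $\alpha\psi_u$ to have mass above $\alpha$.

Now $Z(0)\ge0$ forces $\gamma_u(0)=0$ almost everywhere. Hence any feasible schedule has $0\le Z(\sigma)\le\sigma D(\alpha)$. This rules out values just below the root, and Lemma 1 rules out all smaller ones. ∎

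## Appendix E: Proof of Proposition 2

With $k_1\le C_{\rm soft}$, (13) and Theorem 1(i) give $\alpha^*\ge1+\ln\Delta$. If $f=0$, take $\alpha=1+\ln\Delta$ and $\alpha\psi_u(q)=1+\ln(q/L)$ for $q\ge L$ and $u<\min\{W,C_{\rm hard}\}$. Then $\gamma_u(\lambda)\ge-\alpha\lambda$, so this schedule is feasible.

For the lower bound, fix integers $M\ge2$ and $H\ge1$. For large $T$, the first $M^H$ slots fit under the soft cap. Normalize their total capacity to one, and arrange them as the leaves of an $M$-ary tree of intervals. Traverse the tree depth first, from left to right, which respects arrival times.

- At an internal node, release an agent with that interval as its window, unit value $L$, no effective rate limit, and demand equal to one child's capacity. Then discard a uniformly random child and visit the others.
- At a visited leaf, release single-slot agents who can each fill the slot, with values rising along a fine grid of $[L,U]$. Stop at random, so that value $q$ appears with probability $L/q$.

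The visited leaves have total capacity $\beta=(1-1/M)^H$. Offline, each internal agent fills its discarded child. As the grid is refined, $\mathbb E[\mathrm{OPT}]\ge L(1+\beta\ln\Delta)-o(1)$.

Online, each unit of capacity at a visited leaf earns at most $L$ in expectation. Agents at depth $d$ have total demand $\frac1M(1-\frac1M)^d$. Each unit they receive lies in an eventually discarded slot with probability $1-(1-\frac1M)^{H-d}$. Summing over $d<H$,
$$\mathbb E[\mathrm{ALG}]\le L\Big[\beta+(1-\beta)-\frac{\beta H}M\Big].$$

Let $\Gamma=\Gamma(1+\ln\Delta)$ and $b=\ln\frac\Gamma{\Gamma-1}$, so that $\ln\Delta=\Gamma(1-b)$. As $M\to\infty$ with $H/M\to b$, the ratio of the two bounds tends to
$$\frac{1+e^{-b}\ln\Delta}{1-be^{-b}}=\Gamma .\qquad∎$$
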